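# Stochastic Shortest Path with Adversarial Costs and Unknown Hitting Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic shortest path (SSP) with adversarial costs, the known regret bounds grow polynomially with the hitting time $T_\star$ of the best policy, or with a proxy for it. Most of the optimal algorithms must also be told $T_\star$. We show that the role of $T_\star$ depends on when the agent sees its costs. If costs are hidden until the episode ends, no algorithm attains the optimal rate without knowing $T_\star$, either with high probability or under bandit feedback. This answers an open problem. If each cost is seen when it is paid, the polynomial dependence on $T_\star$ disappears. With bandit feedback, unknown transitions, unknown diameter $D$ and arbitrary costs in $[0,1]$, we obtain regret $\tilde O(D\sqrt{SAK}+DS^5A)$ with high probability. The leading term matches the lower bound for fixed, known costs.

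## 1 Introduction

In the stochastic shortest path (SSP) problem an agent moves through a Markov decision process (MDP) until it arrives at a goal, and pays for every step. Rosenberg and Mansour [2021] introduced the version in which an adversary changes the costs between episodes. For $K$ episodes, $S$ states, $A$ actions, diameter $D$ and unknown transitions, they proved regret $\tilde O(DS\sqrt{AK}/c_{\min})$ when all costs are at least $c_{\min}$, and a $K^{3/4}$ rate otherwise.

The ratio $D/c_{\min}$ stands in for $T_\star$, the expected time the best policy needs to reach the goal. A cheap policy can be very slow, so $T_\star$ may be far larger than $D$. With fixed costs this affects only logarithmic factors. With adversarial costs, Chen, Luo and Wei [2021] proved a lower bound of $\Omega(\sqrt{DT_\star K})$, which has been read as separating the two problems.

Moreover, $T_\star$ depends on future costs, so a learner can hardly know it. Rosenberg and Mansour ask whether it can be estimated during play. Chen, Luo and Wei do this for expected regret with full information and known transitions, and leave open the high probability and bandit cases.

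These works reveal the costs only after the episode is over. In SSP with stochastic costs, the agent sees each cost as it pays it, as a driver sees the traffic on the road she is taking. We study both protocols.

Our contributions are the following. First, with hidden costs, both open cases have a negative answer, already in a known two-state MDP (Theorem 1). Second, with observed costs, a randomized rule for giving up bounds the cost of following any policy by $O(D\log K)$ at almost no expected loss (Lemma 1). Finally, our main result uses this rule to obtain regret $\tilde O(D\sqrt{SAK}+DS^5A)$ with bandit feedback and unknown transitions (Theorem 2). The algorithm needs only a crude upper bound on the hitting times, which enters logarithmically. Under the same feedback, adversarial and fixed costs therefore have the same minimax rate in $D,S,A,K$, up to logarithms and for large $K$.

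**Related work.** For fixed costs, Rosenberg et al. [2020] proved a lower bound of $\Omega(D\sqrt{SAK})$, and Cohen et al. [2021] and Tarbouriech et al. [2021] matched it. For adversarial costs and unknown transitions, Chen and Luo [2021] obtain $\tilde O(\sqrt{S^2ADT_\star K})$ with full information and $\tilde O(\sqrt{S^3A^2DT_\star K})$ with bandit feedback, given the hitting times of the best policy. The bounds of Chen, Luo and Rosenberg [2022] and Johnson et al. [2025] are also polynomial in these times. Chen, Luo and Wei [2021] note that their costs differ from stochastic ones in being constant within an episode and in being revealed late. We show that changing the latter suffices.

For loop-free MDPs, Kulkarni et al. [2026] obtained the $\sqrt S$ dependence under bandit feedback, and Li and Tsuchiya [2026] and Zhang [2026] obtained the minimax rate. These bounds grow at least linearly with the horizon, so applying them to a truncated SSP brings $T_\star$ back.

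Our algorithm shares several devices with earlier work. Li and Tsuchiya use temporal-difference corrections, barriers on confidence constraints, and removal of rare transitions. Zhang splits each block into independent halves to correct the cost estimates. Extended occupancy measures are due to Rosenberg and Mansour [2019], and Chen and Luo [2021] finish episodes with a second learner. Our bonus for high probability follows the ideas of Lee et al. [2020] and Chen, Luo and Wei [2021]. The rule for giving up adapts randomized ski rental [Karlin et al., 1994; Purohit et al., 2018]. The bandit part of Theorem 1 follows the argument of Lattimore [2015].

## 2 Preliminaries

The MDP has $S$ states, $A$ actions, an initial state $s_0$, an additional goal state $g$, and a transition function $P$. We write $z=(s,a)$ for state-action pairs. For a function $x$ on pairs, $x(s)=\sum_a x(s,a)$. Cost functions $c_1,\dots,c_K$ with values in $[0,1]$ are fixed in advance, and $K\ge2$. Episode $k$ starts at $s_0$, charges $c_k(z)$ for every play of $z$, and ends at $g$.

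**Proper Policies.** A stationary policy is *proper* if it reaches $g$ almost surely from every state. We assume that one exists. Let $T^\pi(s)$ be the expected time to reach $g$ from $s$, and $J_k^\pi$ the expected cost from $s_0$ under $c_k$. The *fast policy* $\pi^f$ minimizes $T^\pi(s)$ for all $s$, and the diameter is $D=\max_sT^{\pi^f}(s)$.

**Learning Formulation.** Let $\pi^\star$ be a proper policy minimizing $\sum_kJ_k^\pi$, and let $T_\star=T^{\pi^\star}(s_0)$. The regret $R_K$ is the learner's realized total cost minus $\sum_kJ_k^{\pi^\star}$. It is infinite if some episode never ends. Comparison with $\pi^f$ gives $\sum_kJ_k^{\pi^\star}\le DK$.

With *hidden costs*, feedback arrives after the episode. It consists of all of $c_k$ (full information) or of its values at the visited pairs (bandit feedback). With *observed costs*, the learner sees $c_k(z)$ right after playing $z$ and receives no other cost information.

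**Occupancy Measures.** The occupancy measure $q^\pi(z)$ is the expected number of plays of $z$. It satisfies $J_k^\pi=\langle q^\pi,c_k\rangle$ and the flow equations $q^\pi(t)=\mathbb I\{t=s_0\}+\sum_zq^\pi(z)P(t\mid z)$.

## 3 Known Transition Function

The difference between the two protocols already appears when $P$ is known.

### 3.1 Hidden Costs

Fix $T\ge2$. Take two states $s_0,s_1$ and two actions, *exit* and *try*. Exit leads to $g$ from either state. Try leads from $s_0$ to $s_1$. At $s_1$ it leads to $g$ with probability $1/T$ and otherwise stays. Thus $D=1$ and $T_\star\le T+1$. Call a cost sequence *fast* if every best policy exits at $s_0$, so that $T_\star=1$.

**Theorem 1.** *Let $K$ be even and $4T\le b\le\sqrt{TK}/200$. Consider any learner that knows this MDP and has hidden costs.*

*(a) With full information, suppose $\Pr[R_K>b]\le(100K)^{-2}$ on every fast sequence. Then $\Pr[R_K\ge TK/(200b)]\ge1/10$ on some sequence.*

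*(b) With bandit feedback, suppose $\mathbb E R_K\le b$ on every fast sequence. Then $\mathbb E R_K\ge TK/(200b)$ on some sequence.*

The proof is in Appendix A. A learner with regret $\tilde O(\sqrt{DT_\star K})$ on all sequences would satisfy the hypothesis with $b=\tilde\Theta(\sqrt K)$. For $T=\lceil\sqrt K\rceil$ it would then suffer regret $\tilde\Omega(K)$ on a sequence where it promises $\tilde O(K^{3/4})$. Hence no such learner exists.

### 3.2 Observed Costs

Suppose the agent can give up at any time and reach the goal at a price $B\ge1$. Giving up at a fixed cost level does not work, because a policy whose cost lies just above that level loses almost $B$ in each episode. We therefore draw a random level $X^*$ with

$$F(u):=\Pr[X^*<u]=\begin{cases}e^{u/(4B)}/(2K),&u\le4B\ln K,\\ 1,&u>4B\ln K.\end{cases}$$

Before each step, let $X$ be the cost paid so far in the episode. If $X>X^*$, the agent *abandons* its policy. Otherwise it takes the step and *records* the step's cost $c$ as $c/(1-F(X))$. Let $Y(z)$ be the total recorded at $z$, let $|Y|=\sum_zY(z)$, and put $\Lambda=8B\ln K+2$.

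**Lemma 1.** *Fix a finite path and its costs, and let $C(z)$ be its total cost at $z$. Let $X$ be the cost paid along it under this rule. Each step records at most 2, we have $X\le|Y|\le\Lambda$, and*

$$\mathbb E\,Y(z)\le C(z),\qquad \mathbb E\big[X+B\,\mathbb I\{\text{abandon}\}\big]\le\mathbb E|Y|+B/K .$$

So the records are bounded, never overstate a policy's cost in expectation, and still cover the price of giving up.

For an illustration, take $B=D$, play $\pi^f$ after abandoning, and suppose $c_k$ is also revealed in full after the episode. Run exponential weights over the deterministic proper policies, with loss $\mathbb E|Y|\in[0,\Lambda]$. By Lemma 1 the expected regret is $O(D\ln K\sqrt{KS\ln A})+D$, whatever $T_\star$ is.

## 4 Unknown Transition Function

We now describe the algorithm SSP-Abandon for observed costs. Episodes may be extremely long, so we cannot afford any error that accumulates with the number of steps.

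The inputs are $K$, $\delta\in(0,1)$ and any $H\ge\max\{D,T_\star\}$. For a large absolute constant $C_0$, set

$$\iota=C_0\ln\frac{SAKH}{\delta},\quad \gamma=\frac1{8SAKH},\quad \epsilon=\frac1{S^{3/2}\iota^2},\quad \alpha=\frac{\epsilon}{\iota^2},$$

$$M=\lceil S\iota/\alpha^2\rceil,\quad \theta=\min\{\sqrt{SA/K},\epsilon\},\quad \zeta=24S^{3/2}\theta .$$

From here on, $\tilde O$ hides powers of $\iota$.

**Pruned transitions.** The *level* of a pair $z$ is the largest $m\in\{1,\dots,\lceil2\iota\rceil\}$ such that $M2^m$ transitions from $z$ have been seen. It is $0$ if there is no such $m$. Put $\beta(z)=2^{-m}$, and let $\hat P(\cdot\mid z)$ be the empirical distribution of the first $M2^m$ transitions. Define

$$\sigma(z,t)=(1-\beta(z))\,\mathbb I\{\hat P(t\mid z)\ge\beta(z)/S\},$$

with $\sigma=0$ at level $0$.

In a *run* of a policy, a transition from $z$ to a state $t\ne g$ continues the run with probability $\sigma(z,t)$. Otherwise the run is *cut*. The *outcome* of a step is the next state if the run continues, and $\bot$ if it is cut or reaches $g$. Runs thus follow the kernel $Q(t\mid z)=\sigma(z,t)P(t\mid z)$, with the remaining mass on $\bot$. Define $\hat Q$ from $\hat P$ in the same way.

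The possible outcomes of $z$ are $\bot$ and the states $t$ with $\sigma(z,t)>0$. For these, let

$$e(t\mid z)=\alpha\sqrt{\beta(z)\hat Q(t\mid z)/(2S)},\qquad e(\bot\mid z)=\alpha\sqrt{\beta(z)\hat Q(\bot\mid z)/2}.$$

The *box* is the set of kernels on these outcomes that lie within $e$ of $\hat Q$ entrywise.

**Escaping and estimating the diameter.** Each episode starts with one *main run* under the rule of Section 3.2. If it is cut or abandoned, an *escape routine* finishes the episode. This routine keeps its own samples and levels. It computes the policy that minimizes the expected run length under its $\hat Q$, plays one run, refreshes its levels, and repeats until $g$ is reached.

Let $\hat D$, initially $1$, be the least power of two that bounds all optimal expected lengths computed so far, from all states. The main algorithm works in *phases*. A phase fixes $B=2\iota\hat D$, the corresponding $\Lambda$, and $\eta=\theta/\Lambda$. It consists of *blocks* of $2S$ episodes and ends after a block in which $\hat D$ changed. The main algorithm then restarts, while the escape routine keeps its data. When fewer than $2S$ episodes remain, the escape routine plays them.

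**The decision set.** A point $\omega$ has coordinates $x(z)$ and $y(z,t)$. It defines a policy $\pi^\omega(a\mid s)=x(s,a)/x(s)$ and a kernel $Q^\omega(t\mid z)=\sigma(z,t)y(z,t)/x(z)$, with the remaining mass on $\bot$.

The domain is the set where each affine function $f$ in a list is positive. The *primary* functions are the $x(z)$, with rate $\eta_f=\eta$. The *secondary* functions have rate $\eta_f=S\eta$. They are

$$x(z)-\gamma,\qquad 2H-\sum_zx(z),\qquad x(t)-\mathbb I\{t=s_0\}-\gamma-\sum_zx(z)Q^\omega(t\mid z),$$

$$f^\pm_{z,o}=x(z)\Big(1\pm\frac{Q^\omega(o\mid z)-\hat Q(o\mid z)}{e(o\mid z)}\Big).$$

Levels are refreshed between blocks. When a pair changes level, we append its new functions $f^\pm_{z,o}$ and the $S$ new flow functions. Nothing is removed, and there are $\tilde O(S^2A)$ secondary functions in total. Coordinates that appear in no function are ignored. The algorithm tracks the minimizer of

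$$\Psi(\omega)=(\text{sum of the losses so far})+\sum_f\frac1{\eta_f}\ln\frac{4H}{f(\omega)} .$$

If the domain becomes empty, the escape routine plays all remaining episodes.

**Blocks.** Let $\bar\omega$ be the minimizer at the start of a block, with associated $\bar x,\bar\pi,\bar Q$. The block has $S$ rounds of two episodes each. Round $j$ proceeds as follows.

1. Compute the current minimizer $\omega_j$, and set $\omega_j'=\bar\omega+(\omega_j-\bar\omega)/\zeta$.
2. A fair coin makes one episode the *audit* and the other the *learning episode*. The audit runs $\bar\pi$.
3. With probability $2\zeta$ the learning episode is a *probe*: it runs $\pi^{\omega'_j}$, and $\kappa_j=1$. Otherwise it runs $\bar\pi$, and $\kappa_j=(2-2\zeta)/(1-2\zeta)\le3$.
4. With $Y_j$ the record of the learning episode, add the loss $\ell_j(\omega)=\kappa_j\sum_zY_j(z)\,x(z)/x_j(z)$.

On average the round plays $(1-\zeta)\bar\omega+\zeta\omega_j'=\omega_j$, although almost all its data come from the fixed policy $\bar\pi$.

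**The correction.** The losses $\ell_j$ are biased, because $x_j$ is not the true occupancy measure. At the end of the block we use the audits to correct them.

Let $\bar G(s,t)$ be the expected number of visits to $t$ in a run of $\bar\pi$ from $s$ under $\bar Q$, with $\bar G(\bot,t)=0$. Put $p(t)=\bar x(t)/\bar G(t,t)$. Call $t$ *heavy* if $p(t)\ge\iota^2\theta$, and *light* otherwise. Define

$$v_t=\frac{\bar G(\cdot,t)}{\bar x(t)}\mathbb I\{t\text{ heavy}\},\qquad W(z)=\sum_{j\text{ not a probe}}\kappa_jY_j(z)\frac{\bar x(z)}{x_j(z)},\qquad V=\sum_tW(t)v_t .$$

Write $QV(z)=\sum_oQ(o\mid z)V(o)$, and let $\mathrm{Var}_z$ denote variance under $\bar Q(\cdot\mid z)$.

Read the steps $(z_i,o_i)$ of the audits in order. Let $N(z)$ count the steps read so far at $z$. For $z=(t,a)$, maintain

$$\xi(t)=\frac1S\sum_i\big(v_t(o_i)-\bar Qv_t(z_i)\big),\qquad \phi_z(\omega)=\frac1S\sum_{i:z_i=z}\big(V(o_i)-Q^\omega V(z)\big)-W(z)\xi(t),$$

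$$\psi_z=\frac{N(z)}S\sum_oe(o\mid z)\,|V(o)-\bar QV(z)|,\qquad \Phi^2=\sum_z\big(\phi_z(\bar\omega)^2+S^2\psi_z^2\big).$$

Stop reading as soon as $\Phi>1/(\eta\iota)$, or when the steps run out. Let $U$ be the number of audits that were not read through to $\bot$. Set $d(t)=2\epsilon U/(Sp(t))$ for heavy $t$ and $d(t)=\epsilon$ for light $t$. Let $x^-(z)$ be the least value of $\bar x(z)$ in earlier blocks of the phase, initially $\infty$. Define

$$\nu(z)=\frac{\bar x(z)\mathrm{Var}_z(V)+W(z)^2v_t(t)}S+\frac{\Lambda^2}A,$$

$$u(z)=2W(z)d(t)+10\iota\eta\,\nu(z)+\frac1{8\eta}\Big(1-\frac{\bar x(z)}{x^-(z)}\Big)_+ .$$

Before refreshing the levels, add the linear loss

$$h(\omega)-\sum_zu(z)\frac{x(z)}{\bar x(z)},\qquad\text{where } h(\omega)=\sum_z\frac{x(z)}{\bar x(z)}\phi_z(\omega).$$

The computations consist of polynomial-size convex programs and linear systems, which we assume are solved exactly.

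**Theorem 2.** *With observed costs and any $H\ge\max\{D,T_\star\}$, with probability at least $1-\delta$, SSP-Abandon completes all episodes and*

$$R_K\le\tilde O\big(D\sqrt{SAK}+DS^5A\big),$$

*where $\tilde O$ hides only a fixed power of $\ln(SAKH/\delta)$.*

The proof is in Appendix B, and we outline it here. Pruning keeps the likelihood ratio of an entire run, between any two kernels in the box, close to $1$ however long the run is. Let $\rho$ be the ratio of the true occupancy of a state to $\bar x$. The losses overstate the costs there by a factor of at most $\rho$, and the term $\xi$ reduces this to $\rho(2-\rho)\le1$.

The temporal-difference sum in $\phi_z$ has mean zero at the true kernel. At $\bar\omega$ these sums cancel the $\xi$ terms exactly, so $h(\bar\omega)=0$. The correction thus removes the comparator's bias at almost no charge to the learner. Its variance is $O(\Lambda^2)$ per episode because the records are bounded. The information lost in abandoned audits is paid for by Lemma 1.

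## 5 Discussion

**Hidden vs observed costs.** The hard instances for hidden costs rely on rare episodes in which the agent pays a great deal without knowing it. An agent that sees its costs can leave such episodes. Theorem 2 shows that nothing else separates the worst-case rates for adversarial and fixed costs.

**The bound $H$.** Some dependence on hitting times is unavoidable even for fixed costs [Chen et al., 2023, Appendix G]. A wrong guess for $H$ does limited harm. The proof uses only that the comparator satisfies the flow equations, has mass at most $H$, and has total cost $O(DK)$. If $H\ge2D$, we can compare with the strategy that follows $\pi^\star$ for $\lfloor H/2\rfloor$ steps and then $\pi^f$. By Markov's inequality this adds at most $2DKT_\star/H$ to the bound. One may therefore take, say, $H=K^{10}$.

**Limitations and future work.** Our analysis requires an oblivious adversary. We have not optimized the term $DS^5A$ or the logarithmic factors. Theorem 2 makes no claim about hidden costs, where a polynomial dependence on $T_\star$ is necessary.

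## References

- L. Chen and H. Luo. Finding the stochastic shortest path with low regret: The adversarial cost and unknown transition case. ICML, 2021.
- L. Chen, H. Luo and A. Rosenberg. Policy optimization for stochastic shortest path. COLT, 2022.
- L. Chen, H. Luo and C.-Y. Wei. Minimax regret for stochastic shortest path with adversarial costs and known transition. COLT, 2021.
- L. Chen, A. Tirinzoni, M. Pirotta and A. Lazaric. Reaching goals is hard: Settling the sample complexity of the stochastic shortest path. ALT, 2023.
- A. Cohen, Y. Efroni, Y. Mansour and A. Rosenberg. Minimax regret for stochastic shortest path. NeurIPS, 2021.
- E. Johnson, A. Rumi, C. Pike-Burke and P. Rebeschini. Stochastic shortest path with sparse adversarial costs. arXiv:2511.00637, 2025.
- A. Karlin, M. Manasse, L. McGeoch and S. Owicki. Competitive randomized algorithms for nonuniform problems. Algorithmica, 1994.
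- A. Kulkarni, K. Nguyen, W. Chang and Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214, 2026.
- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- C.-W. Lee, H. Luo, C.-Y. Wei and M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS, 2020.
- M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- M. Purohit, Z. Svitkina and R. Kumar. Improving online algorithms via ML predictions. NeurIPS, 2018.
- A. Rosenberg, A. Cohen, Y. Mansour and H. Kaplan. Near-optimal regret bounds for stochastic shortest path. ICML, 2020.
- A. Rosenberg and Y. Mansour. Online convex optimization in adversarial Markov decision processes. ICML, 2019.
- A. Rosenberg and Y. Mansour. Stochastic shortest path with adversarially changing costs. IJCAI, 2021.
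- J. Tarbouriech, R. Zhou, S. Du, M. Pirotta, M. Valko and A. Lazaric. Stochastic shortest path: Minimax, parameter-free and towards horizon-free regret. NeurIPS, 2021.
- M. Zhang. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

Let $n=K/2$ and $\Delta=T/(32b)\le1/128$. In a *$\mu$-episode*, exit costs $1/2$ at $s_0$ and $1$ at $s_1$. Try costs $0$ at $s_0$ and $\chi_k$ at $s_1$, where the $\chi_k$ are independent Bernoulli$(\mu/T)$ variables. Let $Z_k$ be the learner's cost minus $1/2$, and let $\Sigma_t=\sum_{k\le t}Z_k$. We use two continuations.

- After $t\le n$ such episodes, let exit at $s_0$ be free and let everything else cost $1$. The sequence is fast, and $R_K\ge\Sigma_t$.
- After $n$ such episodes, let all costs be $0$. Comparison with the policy that always tries gives

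$$R_K\ge\Sigma_n+n/2-T\sum_{k\le n}\chi_k.\tag{1}$$

If the learner exits at $s_0$, then $Z_k=0$. Otherwise, condition on the past and on entering $s_1$. Let $N$ be the number of tries at $s_1$, and $u$ the probability that one succeeds. Then $\mathbb EN=uT$. Since costs are hidden, $N$ is independent of $\chi_k$. Hence

$$\mathbb EZ_k=(\mu-\tfrac12)u+\tfrac12(1-u).\tag{2}$$

**(a)** Take $\mu=1/2-\Delta$. We have $(Z_k)_+\ge\chi_kN/2$, so $\mathbb E(Z_k)_+^2\ge u^2T/16$. The inequality $e^y\ge1+y+y_+^2/2$ gives

$$\mathbb Ee^{Z_k/b}\ge1+\frac{-\Delta u+(1-u)/2+\Delta u^2}{b}=1+\frac{(1-u)(1/2-\Delta u)}b\ge1 .$$

Thus $e^{\Sigma_t/b}$ is a submartingale. Also $Z_k\le N+1/2$, and $N$ is dominated by a geometric variable of mean $T$. Since $b\ge4T$, this gives $\mathbb Ee^{2Z_k/b}\le3$.

By the first continuation, $\Pr[\Sigma_t>b]\le(100K)^{-2}$ for every $t\le n$. Stop at the first $t$ with $\Sigma_t>b$, or at $n$. Optional stopping and Cauchy–Schwarz yield

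$$1\le\sum_{t\le n}e\,\mathbb E\big[e^{Z_t/b}\mathbb I\{\Sigma_t>b\}\big]+e\Pr[\Sigma_n>-b]+\frac1e\le\frac{e\sqrt3}{200}+e\Pr[\Sigma_n>-b]+\frac1e .$$

So $\Pr[\Sigma_n>-b]\ge0.22$.

The variable $n/2-T\sum_k\chi_k$ has mean $\Delta n$ and variance at most $Tn/2$. By Chebyshev's inequality, it falls below $\Delta n/2$ with probability at most $4096b^2/(TK)<0.11$. By (1), with probability at least $1/10$,

$$R_K\ge\Delta n/2-b\ge TK/(200b).$$

Averaging over $\chi$ gives a fixed sequence with this property.

**(b)** Let $n'$ count the episodes among the first $n$ in which the learner enters $s_1$. Let $\mathbb E_\pm$ refer to $\mu=1/2\pm\Delta$. The first continuation and (2) give $\mathbb E_+n'\le b/\Delta\le0.002n$.

Only these episodes can reveal $\chi_k$, and the KL divergence between the two Bernoulli laws is at most $11\Delta^2/T$. By the chain rule, the divergence between the two observed histories is at most $11b\Delta/T=11/32$. Pinsker's inequality gives $\mathbb E_-n'\le(0.002+0.42)n\le n/2$.

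By (1) and (2), $\mathbb E_-R_K\ge\Delta(n-\mathbb E_-n')\ge TK/(128b)$. Averaging again gives a fixed sequence. ∎

### A.2 Proof of Lemma 1

Let $c_i$ be the step costs, $X_i$ their partial sums, and $u_1=4B\ln K$. Step $i$ is taken with probability $1-F(X_{i-1})$. This is at least $1/2$ if $X_{i-1}\le u_1$, and $0$ otherwise. All claims except the last follow.

Let $u$ be the smaller of $u_1$ and the total cost of the path. Since $c_i\le1\le B$,

$$\mathbb E[|Y|-X]=\sum_{i:X_{i-1}\le u_1}c_iF(X_{i-1})\ge\frac12\int_0^uF=2BF(u)-\frac BK .$$

The probability of abandoning is at most $2F(u)$. ∎

## B Analysis of SSP-Abandon (proofs for Section 4)

### B.1 Notations

Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $C_0$, so we may assume $\iota$ exceeds any of them. *With high probability* (w.h.p.) means with failure probability $(SAKH\iota)^{O(1)}e^{-\Omega(\iota)}$. For large $C_0$, all such failures below have total probability at most $\delta$. Put $\tau=e^{-\iota}$, so that $4\tau\le\min\{\epsilon,\gamma,\theta^2/A\}$.

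We use one martingale inequality. Let $Z_i$ be adapted with $\lambda|Z_i|\le1$, and let $\mathbb E_{<i}$ condition on the past. With probability at least $1-e^{-L}$, for all $n$,

$$\sum_{i\le n}Z_i\le\sum_{i\le n}\big(\mathbb E_{<i}Z_i+\lambda\mathbb E_{<i}Z_i^2\big)+L/\lambda .\tag{3}$$

It follows from $e^y\le1+y+y^2$ for $|y|\le1$ and the maximal inequality for nonnegative supermartingales.

If $N$ counts the visits of a Markov chain to a set, the Markov property gives

$$\mathbb EN^2\le2\,\mathbb EN\cdot\max_{\text{start}}\mathbb EN.\tag{4}$$

In the analysis, we imagine each abandoned run continuing unobserved until $\bot$.

### B.2 Properties of the pruned transitions

**Lemma 2.** *W.h.p., at every pair and level, $|Q-\hat Q|\le e/2$, and a step from $z$ is cut with probability at most $3\beta(z)$.*

*Proof.* Level $0$ is trivial. For the other levels, fix a small absolute constant $c$. By Bernstein's inequality and a union bound, w.h.p. every set $E$ of successors satisfies

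$$|P(E\mid z)-\hat P(E\mid z)|=O\Big(\sqrt{\hat P(E\mid z)w}+w\Big).$$

Here $w=c\alpha^2\beta/S$ for singletons and $w=c\alpha^2\beta$ for general sets.

A state with $\sigma>0$ has $\hat P\ge\beta/S$, so the singleton bound gives its claim. For $\bot$, take $E$ to be the set of all other successors, and use $\hat Q(\bot\mid z)\ge\max\{\beta,\hat P(E\mid z)\}$. Finally, the states with $\sigma=0$ have empirical mass at most $\beta$, hence true mass at most $2\beta$. ∎

We work on this event. Formally, every process below is stopped if an estimate violating it comes into force.

**Lemma 3.** *Let $\mathbb E,\mathbb E'$ refer to runs of one stationary policy, from one state, under two kernels in the box. Let $Z\ge0$ be a function of the runs and of independent randomness.*

*(a) For one run, $\mathbb EZ\le(1+\epsilon)\mathbb E'Z+\tau\sqrt{\mathbb E'Z^2}$.*

*(b) For $S$ independent runs, $\mathbb EZ\le2\mathbb E'Z+\tau\sqrt{\mathbb E'Z^2}$. Their likelihood ratio $\mathcal L$ satisfies $\mathbb E'(\mathcal L-1)^2=O(S\alpha^2)$.*

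*Proof.* By definition, $e\le\alpha\hat Q$, $\sum_oe^2/\hat Q\le\alpha^2\beta$ and $\hat Q(\bot\mid z)\ge\beta$. Call the two kernels $Q_1$ and $Q'$, and let $r=Q_1/Q'-1$. At each pair,

$$|r|\le3\alpha,\qquad\sum_oQ'r=0,\qquad\sum_oQ'r^2\le5\alpha^2\beta .$$

Let $2\le n\le1/(20\alpha)$. The weights $Q'(1+r)^n$ have total mass at most $1+5n^2\alpha^2\beta$, and mass at least $\beta/2$ on $\bot$. Put $v=1+20n^2\alpha^2\le2$. Assign value $1$ to $\bot$ and $v$ to every state. The weighted sum of these values is at most

$$v(1+5n^2\alpha^2\beta)-(v-1)\beta/2\le v.$$

By induction on $l$, a single run from any state satisfies $\mathbb E'[\mathcal L^n\mathbb I\{\text{length}\le l\}]\le v$. Hence $\mathbb E'\mathcal L^n\le v$ for one run, and $\mathbb E'\mathcal L^n\le v^S$ for $S$ runs. Taking $n=2$ gives the last claim.

For the other claims, take $n=1/(20\alpha)$ and use

$$\mathbb E'[\mathcal LZ]\le a\,\mathbb E'Z+\sqrt{a^{2-n}\,\mathbb E'\mathcal L^n}\sqrt{\mathbb E'Z^2}$$

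with $a=1+\epsilon$ and $a=2$, respectively. ∎

**Lemma 4.** *Let $\omega$ be in the domain. Let $G$ and $G^\omega$ be the expected visit counts of $\pi^\omega$ under $Q$ and $Q^\omega$. Then*

$$x(t)\ge G^\omega(s_0,t)+\gamma G^\omega(t,t),\tag{5}$$

$$G(s,t)\le G^\omega(s,t)+2\epsilon G^\omega(t,t),\qquad G(s_0,t)\le(1+\epsilon)x(t).$$

*Under $Q$, a run from $s_0$ visits $t$ with probability at most $2x(t)/G^\omega(t,t)$.*

*Proof.* Iterating the flow constraints gives (5). Lemma 3(a) and (4) give $G(s,t)\le(1+\epsilon)G^\omega(s,t)+2\tau G^\omega(t,t)$. Together with $G^\omega(s,t)\le G^\omega(t,t)$ and (5), this proves the next two bounds. For the last, the probability under $Q^\omega$ is $G^\omega(s_0,t)/G^\omega(t,t)$. Apply Lemma 3(a) and (5). ∎

### B.3 Properties of the learner's policies

**Lemma 5.** *Let $\omega_0$ minimize $\Psi$, and put $r_f=f(\omega)/f(\omega_0)$. Let $\ell(\omega)=\ell(\omega_0)+\sum_fw_f(r_f-1)$, with every $\eta_fw_f\ge-1/2$. Then*

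$$\min(\Psi+\ell)\ge\min\Psi+\ell(\omega_0)-\sum_f\eta_fw_f^2 .$$

*If all $w_f\ge0$, the new minimizer satisfies $\sum_f(r_f-1)^2/(\eta_fr_f)\le\sum_f\eta_fw_f^2$.*

*Proof.* The gradient of $\Psi$ vanishes at $\omega_0$, so $\Psi(\omega)-\Psi(\omega_0)=\sum_f(r_f-1-\ln r_f)/\eta_f$. Add $\ell$ and minimize over each $r_f>0$ separately. Each term is at least $\ln(1+\eta_fw_f)/\eta_f-w_f\ge-\eta_fw_f^2$.

At the new minimizer, the derivative along the segment from $\omega_0$ vanishes. Thus

$$\sum_f\frac{(r_f-1)^2}{\eta_fr_f}=\sum_fw_f(1-r_f)\le\sum_fw_f\frac{|r_f-1|}{\sqrt{r_f}} .$$

Cauchy–Schwarz finishes the proof. ∎

Let $\omega_{S+1}$ be the minimizer just before the correction is added.

**Lemma 6.** *For $j\le S+1$, the ratios $r_f=f(\omega_j)/f(\bar\omega)$ satisfy $|r_f-1|\le\zeta/2$ and $\sum_f(r_f-1)^2\eta/\eta_f=O(S^2\theta^2)$. In particular, $\omega_j'$ is in the domain, $x_j\ge\bar x/2$, and $x_j'\le3x_j$.*

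*Proof.* We use induction on $j$. Relative to $\bar\omega$, the loss $\sum_{i<j}\ell_i$ has only primary coefficients. They are nonnegative and sum to at most $6S\Lambda$. Lemma 5 gives $\sum_f(r_f-1)^2/(\eta_fr_f)\le36\eta S^2\Lambda^2$. Hence $(r_f-1)^2/r_f\le(\zeta/4)^2$, and the two bounds follow. Finally, $f(\omega'_j)/f(\bar\omega)=1+(r_f-1)/\zeta\in[1/2,3/2]$. ∎

**Lemma 7.** *W.h.p., $\hat D\le4D$, every escape run lasts at most $\iota\hat D$ steps, and there are $\tilde O(MSA)$ cuts in total.*

*Proof.* By Lemma 3(a) and (4), changing the kernel within the box at most doubles a policy's largest expected run length. Applied to $\pi^f$, this gives $\hat D\le4D$. Hence there are $O(\iota)$ phases.

Applied to an escape policy, it bounds the true expected length by $2\hat D$ from every state. Repeated use of Markov's inequality bounds the probability of exceeding $\iota\hat D$ steps by $2e^{-\iota/8}$.

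Now consider the escape routine, or a single phase. Fix a pair and a level $m$ below the top. Among the first $M2^{m+1}$ samples of the pair, the cut probabilities at level $m$ sum to at most $6M$. By (3), these samples cause $O(M)$ cuts w.h.p. At most $2S$ further cuts occur before the level is refreshed. This gives $\tilde O(MSA)$ cuts below the top level.

Every run has expected length at most $8H$, by the above and by Lemmas 4 and 6. So a run is cut at the top level with probability at most $24H\tau$. Until such a cut there are only $2K+\tilde O(MSA)$ runs, and a union bound over them finishes the proof. ∎

### B.4 Bounding the variance within a block

Let $\mathbb E_0$ condition on the history before the block. Let $\mathbb E_1$ condition also on its coins and on the main runs of its learning episodes. These do not depend on the audits. Thus, under $\mathbb E_1$, the quantities $W,V,\nu,\omega_{S+1}$ are fixed, and the audits are independent runs of $\bar\pi$.

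Let $\bar{\mathbb E}$ be $\mathbb E_1$ with the audits drawn from $\bar Q$ in place of $Q$. Write $\phi_z=\phi_z(\bar\omega)$, and let $U_0$ be the number of abandoned audits.

**Lemma 8.** *In every block:*

*(a) $\eta\Phi\le2/\iota$, $\ \eta\sum_tW(t)d(t)\le\iota^{-2}$, and $\eta^2\sum_z\nu(z)=O(\iota^{-4})$.*

*(b) $\bar{\mathbb E}\phi_z=0$, and $\phi_z^2+S^2\psi_z^2$ has mean at most $10\nu(z)$ under both $\bar{\mathbb E}$ and $\mathbb E_1$.*

*(c) $\mathbb E_0\sum_z\nu(z)=O(S\Lambda^2)$.*

*(d) $\mathbb E_0\sum_tW(t)d(t)\le O(S\theta\Lambda)+O(B/\iota)\,\mathbb E_0U_0$.*

*Proof.* We start with a total variance bound. Let $\varphi=\sum_tw(t)v_t$, with $w\ge0$ supported on heavy states. Then $\sum_a\bar\pi(a\mid t)\bar Q\varphi(t,a)=\varphi(t)-w(t)/\bar x(t)$. The flow constraints and Jensen's inequality give

$$\sum_z\bar x(z)\mathrm{Var}_z(\varphi)\le\sum_t\bar x(t)\Big[\varphi(t)^2-\Big(\varphi(t)-\frac{w(t)}{\bar x(t)}\Big)^2\Big]\le2\sum_tw(t)\varphi(t).\tag{6}$$

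Put $\Gamma=\sum_{s,t}W(s)W(t)v_t(s)$. By (6),

$$\sum_z\nu(z)\le3\Gamma/S+S\Lambda^2.\tag{7}$$

**(a)** We have $\sum_zW(z)\le6S\Lambda$ and $0\le v_t\le1/p(t)$. Hence

$$0\le V\le V_{\max}:=\sum_{t\text{ heavy}}\frac{W(t)}{p(t)}\le\frac{6S}{\eta\iota^2}.$$

Reading one step changes $\Phi$ by at most $(2/S+\alpha)V_{\max}\le1/(\eta\iota)$. This proves the first bound. The second follows from $\sum_tW(t)d(t)\le2\epsilon V_{\max}+6S\Lambda\epsilon$. The third follows from (7), $\Gamma\le6S\Lambda V_{\max}$ and $S\theta\le\iota^{-2}$.

**(b)** Under $\bar{\mathbb E}$, both $\xi(t)$ and the first sum in $\phi_z$ are stopped martingales. By (5), a run plays $z$ at most $\bar x(z)$ times in expectation. So the first sum has second moment at most $\bar x(z)\mathrm{Var}_z(V)/S$. By (6), $\bar{\mathbb E}\xi(t)^2\le2v_t(t)/S$. With $\nu_0=\nu(z)-\Lambda^2/A$, we get $\bar{\mathbb E}\phi_z^2\le4\nu_0$.

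Every play of $z$ ends the run with probability at least $\beta(z)/2$. So (4) gives $\bar{\mathbb E}N(z)^2\le4S^2\bar x(z)/\beta(z)$. By Cauchy–Schwarz, $S^2\psi_z^2\le2\alpha^2\beta(z)N(z)^2\mathrm{Var}_z(V)$. Therefore $\bar{\mathbb E}S^2\psi_z^2\le8\alpha^2S^3\nu_0\le\nu_0$.

By Lemma 3(b) and part (a), the mean under $\mathbb E_1$ is at most $10\nu_0+\tau/\eta^2\le10\nu(z)$.

**(c)** Condition on the fair coins. For each round $j$, draw the record $\bar Y_j$ of a run of $\bar\pi$ in its learning episode, and use it unless the round is a probe. These records are independent, and $W\le6\sum_j\bar Y_j$. We claim that

$$\mathbb E\bar Y_j(t)\le2\Lambda p(t),\qquad \mathbb E\sum_s\bar Y_j(s)\bar G(s,t)=O(\Lambda)\,\bar x(t).\tag{8}$$

The first bound follows from Lemma 4.

For the second, work first under $\bar Q$. Let $w_i\in[0,2]$ be the amount recorded at step $i$, and let $\bar w_i$ be its conditional mean just before the action is drawn. Let $N$ count the visits to $t$ in the complete run. At that moment $\bar G(s_i,t)$ is the expected number of remaining visits, so

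$$\mathbb E\sum_iw_i\bar G(s_i,t)=\mathbb E\sum_i\bar w_i\bar G(s_i,t)\le\mathbb E\Big[N\sum_i\bar w_i\Big].$$

Apply (3) to $-w_i$ with $\lambda=1/4$. For every $L>0$, it shows that $\sum_i\bar w_i\le2\Lambda+8L$ with probability at least $1-e^{-L}$. Split at $L=2\iota$, and bound the excess by Cauchy–Schwarz and (4). The last expectation is then at most

$$(2\Lambda+16\iota)\bar G(s_0,t)+O(\tau)\bar G(t,t).$$

This is $O(\Lambda)\bar x(t)$, by (5) and $\Lambda\ge\iota$. The random sum in (8) never exceeds $\Lambda\bar G(t,t)$, so Lemma 3(a) and (5) transfer the bound to $Q$.

Now expand

$$\Gamma\le36\sum_{i,j}\sum_{s,t}\bar Y_i(s)\bar Y_j(t)v_t(s).$$

A term with $i=j$ is at most $\Lambda\sum_t\bar Y_j(t)/p(t)$, which has mean at most $2S\Lambda^2$. A term with $i\ne j$ has mean $O(\Lambda^2)$, by independence and (8). Hence $\mathbb E_0\Gamma=O(S^2\Lambda^2)$, and (7) gives (c).

**(d)** By (8), $W(t)$ has mean at most $12S\Lambda p(t)$ given the coins. Light states therefore contribute at most $12S^2\epsilon\iota^2\theta\Lambda=O(S\theta\Lambda)$.

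Heavy states contribute $2\epsilon UV_{\max}/S$, where $U\le U_0+S\,\mathbb I\{\Phi>1/(\eta\iota)\}$. Given the coins, $U_0$ is independent of $V_{\max}$, and $V_{\max}$ has mean at most $12S^2\Lambda$. So the $U_0$ part has mean at most $24S\epsilon\Lambda\,\mathbb E_0U_0$. This is $O(B/\iota)\mathbb E_0U_0$, since $\Lambda\le\iota B$.

Finally, $2\epsilon V_{\max}\le1/(\eta\iota^2)$. By Markov's inequality, the other part has mean at most $\eta\mathbb E_0\Phi^2$. This is $O(S\theta\Lambda)$ by (b) and (c). ∎

### B.5 Regret decomposition

Fix a phase and condition on the history before it. We bound $\min\Psi$ from both sides, simultaneously after every number of its blocks. Sums over $k$ range over the episodes of these blocks.

**Lemma 9.** *W.h.p., $\min\Psi\le\sum_kJ_k^{\pi^\star}+\tilde O(\theta DK+SA/\eta)$.*

*Proof.* Let $q^z$ be the occupancy measure of starting with the pair $z$ and then following $\pi^f$. Define $\omega^\circ$ by

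$$x^\circ=q^{\pi^\star}+2\gamma\sum_zq^z,\qquad y^\circ(z,t)=x^\circ(z)P(t\mid z).$$

The added mass is at most $2\gamma SA(1+D)\le1/(2K)$, and $Q^{\omega^\circ}=Q$ at all times. By Lemma 2 and the flow equations, $f(\omega^\circ)\ge\gamma$ for every $f$. So the domain is never empty, and the logarithmic terms of $\Psi(\omega^\circ)$ total $\tilde O(SA/\eta)$.

The losses at $\omega^\circ$ total $\sum_zx^\circ(z)\mathcal T(z)$, where

$$\mathcal T(z)=\sum_{\text{blocks}}\Big[\sum_j\frac{\kappa_jY_j(z)}{x_j(z)}+\frac{\phi_z(\omega^\circ)-u(z)}{\bar x(z)}\Big].$$

It suffices to prove $\mathcal T(z)\le(1+O(\iota\theta))\sum_kc_k(z)$ for each $z=(t,a)$. In a block, let $G$ be the true visit counts of $\bar\pi$, and let $\rho=G(s_0,t)/\bar x(t)\in[0,1+\epsilon]$.

*Learning episodes.* Let $Z_j=\kappa_jY_j(z)/x_j(z)$ for a probe, and $2-\rho$ times this quantity otherwise. Then $0\le Z_j\le12\Lambda/\bar x(z)$, and

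$$\sum_jZ_j=\sum_j\frac{\kappa_jY_j(z)}{x_j(z)}+\frac{(1-\rho)W(z)}{\bar x(z)}.\tag{9}$$

Let $C_j$ be the sum of $c_k(z)$ over the two episodes of round $j$. By Lemmas 1, 4 and 6, the conditional mean of $Z_j$ is at most

$$C_j\frac{(1-\zeta)\bar x(z)\rho(2-\rho)+\zeta(1+\epsilon)x'_j(z)}{x_j(z)}\le(1+3\zeta\epsilon)C_j\le(1+\theta)C_j .$$

*Audits.* Suppose $t$ is heavy. For one audit, let $s^+$ be the outcome of the last step read, or $s_0$ if none was read. At a state $s$, the average of $\bar Qv_t$ over the action is $v_t(s)-\mathbb I\{s=t\}/\bar x(t)$. The expected number of steps read at $t$ is $G(s_0,t)-\mathbb E_1G(s^+,t)$. By telescoping and Lemma 4, the audit's contribution to $S\xi(t)$ has mean

$$\rho-v_t(s_0)-\frac{\mathbb E_1[(G-\bar G)(s^+,t)]}{\bar x(t)}\ge\rho-1-\frac{2\epsilon}{p(t)}\Pr[s^+\ne\bot].$$

Thus $\mathbb E_1[\xi(t)+d(t)]\ge\rho-1$. The same holds for light $t$, where $\xi(t)=0$ and $d(t)=\epsilon$.

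Put $Z'=(\phi_z(\omega^\circ)-2W(z)d(t))/\bar x(z)$. The first sum in $\phi_z(\omega^\circ)$ has mean zero, so

$$\bar x(z)\,\mathbb E_1Z'\le(1-\rho)W(z)-\mathbb E_1[W(z)d(t)].$$

Also $|\phi_z(\omega^\circ)|\le|\phi_z|+2\psi_z$. Lemma 8 then gives $\mathbb E_1\phi_z(\omega^\circ)^2\le50\nu(z)$ and $\bar x(z)|Z'|\le8/(\eta\iota)$. For any $\lambda\le\iota\eta\bar x(z)/10$, the bound $\eta W(z)d(t)\le\iota^{-2}$ now yields

$$\mathbb E_1Z'+\lambda\mathbb E_1Z'^2\le\frac{(1-\rho)W(z)+10\iota\eta\nu(z)}{\bar x(z)}.\tag{10}$$

For such $\lambda$ we also have $\lambda|Z'|\le1$ and $\lambda Z_j\le2\iota\theta\le1$.

*Concentration.* Order each block's variables as $Z_1,\dots,Z_S,Z'$. For each power of two $\lambda$, apply (3) with $L=\iota/160$, stopping before the first block with $\bar x(z)<10\lambda/(\iota\eta)$.

Let $\underline x\in(\gamma,2H)$ be the least value of $\bar x(z)$ so far. A union bound over $O(\iota)$ values lets us choose $\lambda\in[\iota\eta\underline x/20,\iota\eta\underline x/10]$. The terms $(1-\rho)W(z)$ in (9) and (10) cancel, leaving

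$$\sum_{\text{blocks}}\Big[\sum_j\frac{\kappa_jY_j(z)}{x_j(z)}+Z'-\frac{10\iota\eta\nu(z)}{\bar x(z)}\Big]\le(1+O(\iota\theta))\sum_kc_k(z)+\frac1{8\eta\underline x}.$$

The last term of $u(z)$, divided by $\bar x(z)$, telescopes over the blocks to exactly $1/(8\eta\underline x)$. This proves the bound on $\mathcal T(z)$. ∎

Let $X_k$ be the cost paid in the main run of episode $k$, and let $I_k$ indicate that this run was abandoned.

**Lemma 10.** *W.h.p., $\min\Psi\ge\sum_k(X_k+\frac B2I_k)-\tilde O(\theta\Lambda K+SA/\eta)$.*

*Proof.* Every $f$ is at most $4H$ on the domain. So $\min\Psi$ starts nonnegative and does not decrease when functions are appended.

*Rounds.* By Lemma 5, round $j$ raises $\min\Psi$ by at least $\kappa_j|Y_j|-9\theta\Lambda$. The weights $\kappa_j$ make $\kappa_j|Y_j|$ an unbiased estimate of the expected total record of the round's two episodes. By Lemma 1 and Azuma's inequality, w.h.p.

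$$\sum_{\text{rounds}}\kappa_j|Y_j|\ge\sum_k(X_k+BI_k)-\tilde O(\Lambda\sqrt K).\tag{11}$$

Note that $\Lambda\sqrt K\le\theta\Lambda K+1/\eta$.

*Corrections.* Let $r_f=f(\omega)/f(\bar\omega)$. For each $(z,o)$, put $\chi=(\bar Q-\hat Q)(o\mid z)/e(o\mid z)\in(-1,1)$. The definition of $f^\pm_{z,o}$ gives

$$\frac{x(z)}{\bar x(z)}(Q^\omega-\bar Q)(o\mid z)=\frac{(1-\chi^2)e(o\mid z)}2\,(r^+_{z,o}-r^-_{z,o}).$$

Moreover, $\sum_z\phi_z=0$ because $V=\sum_tW(t)v_t$. Centering $V$ at $\bar QV(z)$, we can therefore write $h=h_1+h_2$ with

$$h_1=\sum_z\phi_z(r_z-1),\qquad h_2=\sum_{z,o,\pm}w^\pm_{z,o}(r^\pm_{z,o}-1),\qquad\sum_{o,\pm}|w^\pm_{z,o}|\le\psi_z .$$

Changing the reference point to $\omega_{S+1}$ multiplies each coefficient by at most $3/2$. Lemma 8(a) gives $\eta u(z)\le1/4$ and $\eta\Phi\le2/\iota$, so Lemma 5 applies. The correction changes $\min\Psi$ by at least

$$h(\omega_{S+1})-O\Big(\eta\Phi^2+\sum_zu(z)\Big).\tag{12}$$

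Consider the first term of (12). At $\omega_{S+1}$, Lemma 6 and Cauchy–Schwarz give $|h_1|=O(S\theta\Phi)$ and $|h_2|=O(\sqrt S\theta\Phi)$. Since $\bar{\mathbb E}h_1=0$, Lemma 3(b) gives

$$|\mathbb E_1h_1|=|\bar{\mathbb E}[(\mathcal L-1)h_1]|=O(\alpha S^{3/2}\theta)\sqrt{\bar{\mathbb E}\Phi^2}.$$

Lemma 8(b,c) now implies $|\mathbb E_0h(\omega_{S+1})|=O(S\theta\Lambda)$. Also $|h(\omega_{S+1})|\le\Phi\le1/\eta$ and $\eta\mathbb E_0\Phi^2=O(S\theta\Lambda)$. There are at most $K/(2S)$ blocks. By (3) with $\lambda=\eta$, these terms sum to at least $-\tilde O(\theta\Lambda K+1/\eta)$ w.h.p.

Consider the second term of (12). The last summands of $u(z)$ total at most $SA(1+\ln(2H/\gamma))/(8\eta)$ over all pairs and blocks. The rest is

$$\Upsilon=\eta\Phi^2+2\sum_tW(t)d(t)+10\iota\eta\sum_z\nu(z).$$

By Lemma 8, $0\le\Upsilon\le1/\eta$ and $\mathbb E_0\Upsilon\le O(\iota S\theta\Lambda)+O(B/\iota)\mathbb E_0U_0$. Apply (3) to $\Upsilon$ with $\lambda=\eta$, and to $-U_0$ with $\lambda=1/(2S)$. W.h.p.,

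$$\sum_{\text{blocks}}\Upsilon\le\tilde O(\theta\Lambda K+SA/\eta)+O(B/\iota)\sum_kI_k .$$

For large $C_0$, the last term uses up at most half of $B\sum_kI_k$ in (11). ∎

### B.6 Proof of Theorem 2

By Lemma 7, there are $O(\iota)$ phases, and $\Lambda=\tilde O(D)$ in each. Lemmas 9 and 10 give, for every phase,

$$\sum_k\Big(X_k+\frac B2I_k-J_k^{\pi^\star}\Big)\le\tilde O\Big(\theta DK+\frac{DSA}\theta\Big)=\tilde O\big(D\sqrt{SAK}+DS^{5/2}A\big).$$

It remains to pay for the escape runs. Outside the last block of a phase, the first escape run after an abandonment costs at most $\iota\hat D=B/2$. The left side already includes this amount.

Every other escape run follows a cut, lies in the last block of a phase, or lies in one of the final leftover episodes. By Lemma 7 there are $\tilde O(MSA)=\tilde O(S^5A)$ such runs, and each costs at most $4\iota D$. In particular, all episodes end. Summing over the phases gives

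$$R_K\le\tilde O\big(D\sqrt{SAK}+DS^5A\big).\qquad∎$$
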